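# EXPONENTIALLY MANY DROPPING STEPS FOR EVERY RULE: WARM-STARTED PROJECTED ACTIVE-SET METHODS WITH CONVEX QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected exact penalty methods, like other classical active-set methods, hold a working set of constraints until the iterate is nearly stationary, and only then take a dropping step. We prove that no dropping rule makes this strategy efficient on all convex problems. For every fixed $\theta\in(0,1)$ and all large $n$, we construct a problem with $n$ variables, a linear objective and $\mathscr O(n)$ convex quadratic or linear constraints. Its data have polynomial bit length, the linear independence constraint qualification (LICQ) holds everywhere, and its solution is unique and nondegenerate. Suppose that a method starts at any nearly stationary point whose objective value lies in the middle half of the range. If it keeps a fraction $\theta$ of its working set from each nearly stationary iterate to the next, then it needs $2^{\Omega(n)}$ such iterates to halve the optimality gap. The method may ignore the signs of the multipliers, take nonmonotone steps, and use constant activity and stationarity tolerances. Conversely, for a convex problem with a compact feasible region, LICQ and $m$ constraints, of which $\kappa$ are nonlinear, some sequence of $2^{\kappa}m^{\mathscr O(\log m)}$ single drops, each followed by exact minimization on a face, reaches a solution.

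**Keywords.** Active-set method; Convex quadratic constraints; Dropping step; Exact penalty function; Lower bound; Pivot rule.

## 1. INTRODUCTION

A standard way to solve an inequality constrained nonlinear optimization problem (NLP) is to treat a working set of constraints as equations. The iterates follow the corresponding manifold, picking up the constraints they meet, until the projected gradient is small. Multipliers are then estimated and a constraint is dropped. This strategy extends the simplex method, and it appears in the gradient projection method of Rosen [18] and the $\ell_1$-exact penalty method of Coleman and Conn [6, 7]. The latter was adapted to least squares by Mahdavi-Amiri and Bartels [17]. Recently, Ahmadzadeh and Mahdavi-Amiri [1] gave a trust region-line search version. The attraction of these methods is that they solve no inequality constrained linear or quadratic program.

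The convergence analysis in [1] shows fast local convergence after the dropping steps have ceased, and Lemma 3.10 there asserts that they are finite in number. No bound is given. It is natural to ask whether a better rule, perhaps one dropping many constraints at once, would keep this number polynomial, at least for convex problems.

For particular rules, exponential examples go back to Klee and Minty [16]. For the convex minimum norm point problem, they were given by De Loera, Haddock and Rademacher [8] and, for many further rules, by Disser and Mosis [10]. The results closest to ours are exponential bounds that hold for *all* rules. Disser and Mosis [9] proved one for a polynomial of degree $n$ on the cube. Bach, Disser, Huiberts and Mosis [4] proved one for maximizing a convex quadratic, or an almost linear convex function, over a polytope. Both results concern nonconvex problems and updates of one constraint at a time. For linear programs no such bound is possible, since Kalai and Kleitman [14] and Kalai [13] showed that paths of quasi-polynomial length always exist.

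Here, we prove an exponential bound for all rules on a convex class that is solvable in polynomial time to any given accuracy. The objective is linear and the constraints are convex quadratics. The bound also allows each dropping step to release any fixed fraction less than one of the working set, for example 99 percent. It follows from two geometric properties of our problems, on which the objective ranges essentially over $[0,1]$:

- Away from the two ends of this range, every nearly stationary point has almost $n$ nearly active constraints.
- Two almost feasible points that share a small fixed multiple of $n$ nearly active constraints have objective values within $2^{-\Omega(n)}$ of each other.

Hence a method that has become nearly stationary once, in the middle half of the range, must discard nearly its whole working set at some stage or spend exponentially many steps. We also show that curved constraints are what causes this. For convex problems with a compact feasible region, LICQ and $m$ constraints, of which $\kappa\ge(\log_2 m)^2$ are nonlinear, the shortest sequence of single drops with exact minimization on faces has worst-case length $2^{\Theta(\kappa)}$.

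The Kalai–Kleitman argument rests on the connectedness of faces [11], and abstract complexes without this property can have exponential diameter [19]. Our task is to produce such behavior with linearly many convex quadratic inequalities, while controlling *every* stationary point. We use several known tools: a curved version of a deformed cube [3, 16], the amplifying map of Valiant [22], the recovery of binary digits in Kitaev's phase estimation [15], and the codes of Spielman [20].

The paper is organized as follows. Section 2 describes the class of algorithms. Section 3 constructs the problems, and Section 4 proves the lower bound. The upper bound is proved in Section 5, and Section 6 concludes.

**Notations:** The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, the first unit vector by $e_1$, and a vector of ones by $\mathbf 1$. The cardinality of a set $S$ is $|S|$. Quadratic functions include affine ones. Constants in $\mathscr O(\cdot)$ and $\Omega(\cdot)$ may depend on $\theta$.

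## 2. ALGORITHMS

We consider the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c_i(x)\ge0,\quad i=1,\dots,m, \tag{NLP}$$

with continuously differentiable functions on $\mathbb R^n$ and optimal value $f^*$. It is called *convex* if $f$ is convex and all $c_i$ are concave. We write

$$\mathrm{AC}(x,\varepsilon):=\{i:\ |c_i(x)|\le\varepsilon\},\qquad \mathrm{AC}(x):=\mathrm{AC}(x,0).$$

LICQ holds at $x$ if the gradients $\nabla c_i(x)$, $i\in\mathrm{AC}(x)$, are linearly independent. A feasible point is *stationary* if

$$\nabla f(x)=\sum_{i\in\mathrm{AC}(x)}\lambda_i\nabla c_i(x)$$

for some multipliers of arbitrary signs. The exact penalty function is $p(x;\mu):=\mu f(x)+\sum_i\max\{-c_i(x),0\}$.

**Definition 2.1.** A pair $(x,W)$ is *almost feasible* if $c_i(x)\ge-1$ for all $i$ and $W\subseteq\mathrm{AC}(x,1)$. It is *local* if, in addition,

$$\|Z^T\nabla f(x)\|\le0.99\,\|\nabla f(x)\|,$$

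where the columns of $Z$ form an orthonormal basis of $\{d:\ \nabla c_i(x)^Td=0,\ i\in W\}$.

These tolerances are deliberately loose, since a looser definition covers more methods. Every stationary point $x$ gives a local pair $(x,\mathrm{AC}(x))$. A local iteration in the sense of [1], with activity tolerance $\varepsilon\le1$ and stationarity tolerance $\tau\le0.99\mu\|\nabla f(x)\|$, gives a local pair $(x,\mathrm{AC}(x,\varepsilon))$.

**Definition 2.2.** Let $\theta\in(0,1)$. A *$\theta$-run of length $J$* is a sequence of almost feasible pairs $(x_0,W_0),\dots,(x_J,W_J)$, all but possibly the last being local, such that

$$|W_j\cap W_{j+1}|\ge\lfloor\theta|W_j|\rfloor,\qquad j=0,\dots,J-1.$$

Nothing is assumed about how one pair is computed from the previous one. Intermediate iterates may be infeasible. Step lengths, trust regions, Hessian approximations and penalty parameters are arbitrary. The main example is the following scheme.

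---

**Algorithm 1** A general projected active-set scheme.

Give $\theta\in(0,1)$ and a local pair $(x,W)$. Repeat the following steps, and stop at an almost feasible pair.

1. If $(x,W)$ is local, optionally take a *dropping step*: replace $W$ by any subset having at least $\lfloor\theta|W|\rfloor$ elements.
2. Replace $x$ by any point and $W$ by any superset.

---

The initial pair, the pairs at which dropping steps are taken, and the final pair form a $\theta$-run. Dropping one constraint at a time, as in the Coleman–Conn strategy, is covered by $\theta=1/2$.

An implementation can also lose constraints in other ways. In particular, the algorithm in [1] reduces its activity tolerance, and this can release many constraints at once. For such an implementation our result is a dichotomy: either the run is exponentially long, or almost the whole working set of some local iteration is gone by the next local iteration or by termination.

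## 3. CONSTRUCTION

Fix $\theta\in(0,1)$. In Sections 3 and 4, $n$ is sufficiently large in terms of $\theta$, and

$$K:=(4n)^n,\qquad\eta:=K^{-10}.$$

We use without comment that $K$ exceeds $20^n$ and any fixed multiple of $n$.

The objective will be to increase a variable $t\in[0,1]$. A first group of constraints, when active, computes a codeword that identifies $t$ with exponential accuracy. This codeword decides which constraints of a second group can be active.

A *program* with $G$ gates is a recursion

$$\bar y_0(t)=t,\qquad\bar y_k(t)=\phi_k\big(\bar y_0(t),\dots,\bar y_{k-1}(t)\big),\quad k=1,\dots,G.$$

Each gate $\phi_k$ has one of the following forms, where $z,z'$ are earlier values:

- an *affine gate* $\alpha_0+\alpha_1z+\alpha_2z'$, with rational coefficients satisfying $|\alpha_0|+|\alpha_1|+|\alpha_2|\le1$;
- a *quadratic gate* $T(z):=2z^2-1$.

Every gate is convex and maps arguments in $[-1,1]$ into $[-1,1]$. A product takes five gates, because

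$$zz'=\tfrac12T\big(\tfrac{z+z'}2\big)-\tfrac12T\big(\tfrac{z-z'}2\big).$$

The following lemma, based on the map used in [22], provides an approximate sign function.

**Lemma 3.1.** *For $0<\delta\le1/100$, there is a function $\Theta_\delta$, computed by $\mathscr O(\log\log(1/\delta))$ gates, such that $|\Theta_\delta(z)-\mathrm{sgn}(z)|\le\delta$ whenever $1/20\le|z|\le1$.*

*Proof.* Since $1-z^2=(1-T(z))/2$, the map $\psi(z):=1-(1-z^2)^2$ takes four gates. It is increasing on $[0,1]$, and

$$\psi(z)-z=z(1-z)(z^2+z-1).$$

Thus its iterates tend to $0$ below $z^*=(\sqrt5-1)/2=0.618\ldots$ and to $1$ above $z^*$.

The value $5/8+3z/8$ lies in $[0.64,1]$ if $z\ge1/20$, and in $[0.25,0.61]$ if $z\le-1/20$. A constant number of applications of $\psi$ brings it within $1/8$ of $1$ or $0$, respectively. Each further application replaces the distance $\epsilon$ by at most $4\epsilon^2$. We stop when the distance is at most $\delta/4$ and apply $T$. □

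We use the following theorem of Spielman [20]. There are constants $C_0,\delta_0>0$ such that, for every $N$, a Boolean circuit with at most $C_0N$ gates of fan-in two maps $\{0,1\}^N$ to binary words of a common length, and the images of any two distinct inputs differ in at least a fraction $\delta_0$ of their positions. As in [2], grouping bits increases the distance.

**Lemma 3.2.** *There is an integer $q=q(\theta)$ with the following property. For every $N$ and $\ell:=\lceil192N/\theta^2\rceil$, there is a map $E:\mathbb Z/2^N\mathbb Z\to\{1,\dots,q\}^\ell$ whose values at distinct arguments agree in at most $\theta\ell/8$ positions. The $q\ell$ truth values of the statements $E(\xi)_l=a$ are computed from the binary digits of $\xi$ by a Boolean circuit of size $\mathscr O(N)$.*

*Proof.* Choose $b$ with $(1-\delta_0)^b\le\theta/16$, and put $q=2^b$. Draw $\ell$ tuples of $b$ positions of Spielman's codeword, all positions being independent and uniform. Let $E(\xi)_l$ be the string of bits in the $l$th tuple.

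For two distinct arguments, the symbols agree independently, each with probability at most $\theta/16$. By Hoeffding's inequality, more than $\theta\ell/8$ of them agree with probability at most $\exp(-\theta^2\ell/128)<4^{-N}$. Hence one choice of tuples works for all pairs. Each truth value requires $\mathscr O(b)$ additional gates. □

Put $L:=2^{N+1}/(\sqrt3\,\pi)$, so that $2^N/3<L<2^{N-1}$. For $\nu\in\{0,1\}$, we say that $t\in[0,1]$ has the *$\nu$-label* $\xi$ if

$$\xi\in\mathbb Z,\qquad\xi\equiv\nu\pmod 2,\qquad\big|Lt-\xi-\tfrac12\big|\le\tfrac34. \tag{3.1}$$

A point has at most one label of each parity. All labels lie in $[-1,L+1/4]$, so distinct labels are distinct modulo $2^N$.

A continuous program cannot jump from one codeword to the next. We therefore compute one codeword for each parity, together with a flag that switches it off while it changes.

**Lemma 3.3.** *There is a constant $C=C(\theta)\ge1$ such that, for all sufficiently large $N\le n$, there is a program with $G\le C(N+\log n)$ gates and coefficients of $\mathscr O(N)$ bits having distinct gates numbered*

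$$F(\nu)\quad\text{and}\quad I(\nu,l,a),\qquad\nu\in\{0,1\},\ \ 1\le l\le\ell,\ \ 1\le a\le q.$$

*Each of these is the input of a quadratic gate, and the following hold for every $t\in[0,1]$.*

*(1) $\bar y_{F(\nu)}(t)\ge1/2$ for at least one $\nu$.*

*(2) If $t$ has no $\nu$-label, then $\bar y_{F(\nu)}(t)\le-1+K^{-3}$.*

*(3) If $t$ has the $\nu$-label $\xi$, then $\bar y_{I(\nu,l,a)}(t)\ge3/4$ when $E(\xi)_l=a$, and $\bar y_{I(\nu,l,a)}(t)\le-3/4$ otherwise.*

*Proof.* We first approximate the sines and cosines of $\alpha_l:=\pi Lt/2^l$, for $0\le l<N$. Compute

$$z_0^\pm=-\tfrac12\pm4^{-N}t,\qquad z_{k+1}^\pm=T(z_k^\pm),\quad0\le k<3N.$$

With $\varphi:=2\cdot4^{-N}t/\sqrt3$, Taylor's theorem gives $|\arccos z_0^\pm-(2\pi/3\mp\varphi)|\le16^{-N}$. We have $T(\cos\alpha)=\cos2\alpha$ and $2^k\equiv(-1)^k\pmod3$. Therefore, for $k\le3N$,

$$\Big|z_k^\pm+\tfrac12\cos(2^k\varphi)\mp(-1)^k\tfrac{\sqrt3}2\sin(2^k\varphi)\Big|\le2^{-N}.$$

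For $k=3N-l$, we have $2^k\varphi=\alpha_l$. Hence the affine gates

$$C_l:=-\tfrac12(z_k^++z_k^-),\qquad S_l:=(-1)^k\tfrac27(z_k^+-z_k^-)$$

are within $1/100$ of $\frac12\cos\alpha_l$ and $\frac12\sin\alpha_l$, respectively.

Define the flags by

$$\bar y_{F(\nu)}:=\Theta_{K^{-3}}\big(\tfrac12(-1)^\nu S_0+\tfrac1{12}\big).$$

For at least one $\nu$ we have $(-1)^\nu\sin\alpha_0\ge0$, and then the argument exceeds $1/20$. If $t$ has no $\nu$-label, then

$$(-1)^\nu\sin\alpha_0=\cos\big(\pi(Lt-\nu-\tfrac12)\big)<-1/\sqrt2,$$

and the argument is below $-1/20$. This proves (1) and (2).

Next, write $\Theta:=\Theta_{1/100}$, and compute, for each $\nu$,

$$B_0:=(-1)^\nu,\qquad B_l:=\Theta\big(\tfrac12(B_{l-1}C_l+S_l)\big),\quad1\le l<N.$$

Suppose that $t$ has the $\nu$-label $\xi$, and let $\xi_0,\dots,\xi_{N-1}$ be the binary digits of $\xi$ modulo $2^N$. We claim that $|B_l-(-1)^{\xi_l}|\le1/100$. This is clear for $l=0$. For $l\ge1$, (3.1) gives

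$$Lt/2^l\equiv\xi_l+\tfrac12\xi_{l-1}+\rho\pmod2,\qquad\rho:=\frac{(\xi\bmod2^{l-1})+Lt-\xi}{2^l}\in\big[-\tfrac18,\tfrac58\big].$$

Consequently,

$$\tfrac14\big((-1)^{\xi_{l-1}}\cos\alpha_l+\sin\alpha_l\big)=(-1)^{\xi_l}\tfrac{\sqrt2}4\cos\big(\pi(\rho-\tfrac14)\big).$$

This number has sign $(-1)^{\xi_l}$ and modulus at least $\frac{\sqrt2}4\cos\frac{3\pi}8>0.13$. By induction, the argument of $\Theta$ differs from it by less than $0.02$. The claim follows from Lemma 3.1.

Represent true and false by numbers within $1/100$ of $1$ and $-1$. Then $\Theta((1-z-z')/3)$ is a NAND gate. We can thus simulate the circuit of Lemma 3.2 with $\mathscr O(N)$ gates for each $\nu$, which gives (3).

Finally, we append a quadratic gate to each distinguished gate. The two flags use $\mathscr O(\log n)$ gates, and everything else uses $\mathscr O(N)$. □

Take $N:=\lfloor\theta n/(8C)\rfloor$ and the program of Lemma 3.3, and put $D:=n-1-G$. Then

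$$G+2\le\theta n/4,\qquad\ell\le G,\qquad D+\ell<n. \tag{3.2}$$

For each of the $2D$ *nodes* $(\nu,j)$, with $\nu\in\{0,1\}$ and $1\le j\le D$, let

$$w_{\nu,j}:=D^{-1}(1,\omega,\dots,\omega^{D-1})^T,\qquad\omega=\frac{\nu D+j}{2D}.$$

Clearly $\|w_{\nu,j}\|\le1$. The Lagrange polynomials for any $D$ of these values of $\omega$ have coefficient vectors of 1-norm at most $(4D)^{D-1}$. Hence any matrix $V$ whose rows are $w_{\nu,j}^T$ for $D$ distinct nodes satisfies

$$\|V^{-1}\|\le D^{3/2}(4D)^{D-1}\le K. \tag{3.3}$$

The $n$ variables are $y=(y_0,\dots,y_G)$, with $y_0=t$, and $v\in\mathbb R^D$. Put $u_k:=20^{k-G-1}$, so that $1/K\le u_k\le1/20$ for $0\le k\le G$. Define

$$s_k:=y_k-\phi_k(y_0,\dots,y_{k-1}),\qquad\sigma:=\sum_{k=1}^Gs_k,\qquad r:=K^{-2}+K^6\sigma-K^{-3}\|v\|^2.$$

Let $l(j)\in\{1,\dots,\ell\}$ be congruent to $j$ modulo $\ell$. For every index $i=(\nu,j,a,\varsigma)$, consisting of a node, a symbol $a\in\{1,\dots,q\}$ and a sign $\varsigma=\pm1$, put

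$$w_i:=\varsigma w_{\nu,j},\qquad\beta_i:=\tfrac12\big(1+y_{F(\nu)}\big)+K^{-3}y_{I(\nu,l(j),a)}.$$

Our system of constraints is

$$
\begin{aligned}
&t\ge0,\quad1-t\ge0&&\text{(end constraints)},\\
&s_k\ge0,\quad1+u_k-y_k\ge0,\quad k=1,\dots,G&&\text{(lower and upper constraints)},\\
&1-\|v\|^2\ge0&&\text{(ball constraint)},\\
&r-\beta_iw_i^Tv\ge0\quad\text{for all }i=(\nu,j,a,\varsigma)&&\text{(coded constraints)}.
\end{aligned}\tag{3.4}
$$

It has $m=3+2G+4qD=\mathscr O(n)$ constraints. We record the implication

$$|y_j|\le1+2u_j\ \text{ for all }j<k\quad\Longrightarrow\quad|\phi_k|\le1+10u_{k-1}=1+u_k/2, \tag{3.5}$$

which follows from $T(1+\epsilon)\le1+5\epsilon$ for $0\le\epsilon\le1/10$. Also, $\|\nabla\phi_k\|_1\le5$ when all arguments lie in $[-1.1,1.1]$.

The next lemma shows that the bilinear terms in (3.4) do not destroy convexity.

**Lemma 3.4.** *All constraint functions in (3.4) are concave quadratics, and there is a point at which all of them are at least $K^{-2}$.*

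*Proof.* Concavity needs proof only for the coded constraints. Let $\beta_i^0$ be the linear part of $\beta_i$. By the Cauchy–Schwarz inequality,

$$(\beta_i^0)^2\le y_{F(\nu)}^2+y_{I(\nu,l(j),a)}^2.$$

Both variables are inputs of quadratic gates, so the quadratic part of $-\sigma$ is at least $2(\beta_i^0)^2$. The quadratic part of $\beta_iw_i^Tv-r$ is therefore at least

$$2K^6(\beta_i^0)^2+K^{-3}\|v\|^2-|\beta_i^0|\,\|v\|\ge0.$$

For the second assertion, take $t=1/2$, $v=0$ and $y_k=1+3u_k/4$ for $k\ge1$, and use (3.5). □

## 4. LOWER BOUND

We call $(y,v)$ *$\eta$-feasible* if every constraint function in (3.4) is at least $-\eta$. A constraint is *$\eta$-active* if its value lies in $[-\eta,\eta]$. Let $\hat t$ be the point of $[0,1]$ nearest to $t$. We begin with some basic estimates.

**Lemma 4.1.** *The following hold at every $\eta$-feasible point.*

*(1) The numbers $|y_k|$, $\|v\|$ and $|\beta_i|$ are at most $1.1$, and $r\ge K^{-2}/2$. The values of the $k$th lower and upper constraints sum to at least $10/K$.*

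*(2) If $s_k\le3K^{-6}$ for all $k$, then $|y_k-\bar y_k(\hat t)|\le3K^{-5}$ for all $k$.*

*(3) If $s_k\le\eta$ for all $k$, then $\|v\|\le1/2$.*

*Proof.* (1) Induction with (3.5) gives $|y_k|\le1+2u_k\le1.1$. The sum of the two constraint values is $1+u_k-\phi_k\ge u_k/2\ge10/K$. The bounds on $v$ and $\beta_i$ are immediate, and

$$r\ge K^{-2}-K^6G\eta-2K^{-3}\ge K^{-2}/2.$$

(2) Let $\epsilon_k:=\max_{j\le k}|y_j-\bar y_j(\hat t)|$. Then $\epsilon_0\le\eta$ and $\epsilon_k\le5\epsilon_{k-1}+3K^{-6}$. Hence $\epsilon_G\le6^G\cdot3K^{-6}\le3K^{-5}$.

(3) By part (2) and Lemma 3.3(1), there is a parity $\nu$ all of whose $\beta_i$ are at least $1/2$. The coded constraints of both signs give

$$|w_{\nu,j}^Tv|\le2(r+\eta)\le6K^{-2},\qquad j=1,\dots,D.$$

By (3.3), $\|v\|\le6\sqrt D/K\le1/2$. □

The following lemma shows that an active coded constraint reveals a symbol of the current codeword.

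**Lemma 4.2.** *Suppose that the coded constraint $i=(\nu,j,a,\varsigma)$ is $\eta$-active at an $\eta$-feasible point. Then:*

*(1) $r\le2$, and no upper constraint is $\eta$-active;*

*(2) $\beta_i\ge K^{-2}/3$ and $w_i^Tv\ge K^{-2}/3$;*

*(3) $\hat t$ has a $\nu$-label $\xi$, and $a=E(\xi)_{l(j)}$.*

*In particular, at most one coded constraint is $\eta$-active for each node.*

*Proof.* We have $K^6\sigma\le r\le1.21+\eta\le2$. Hence $s_k\le\sigma+G\eta\le3K^{-6}$ for all $k$. Together with Lemma 4.1(1), this proves (1). It also makes Lemma 4.1(2) applicable.

Next, $\beta_iw_i^Tv\ge r-\eta\ge0.4K^{-2}$. Both factors have modulus at most $1.1$, so both have modulus at least $K^{-2}/3$. By Lemma 4.1(2), $\beta_i$ is within $2K^{-3}$ of the nonnegative number $\frac12(1+\bar y_{F(\nu)}(\hat t))$. Thus $\beta_i$ is positive, which proves (2). Moreover, that number exceeds $K^{-3}$, so $\hat t$ has a $\nu$-label $\xi$ by Lemma 3.3(2).

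Suppose that $a\ne E(\xi)_{l(j)}$, and obtain $i'$ from $i$ by replacing $a$ with $E(\xi)_{l(j)}$. Lemmas 3.3(3) and 4.1(2) give $\beta_{i'}-\beta_i\ge K^{-3}$. The value of constraint $i'$ is then at most $\eta-K^{-5}/3<-\eta$, a contradiction.

Finally, for a given node, (2) determines $\varsigma$ and (3) determines $a$. □

We can now prove that points with many common active constraints have almost equal values of $t$.

**Lemma 4.3.** *If two $\eta$-feasible points $(y,v)$ and $(y',v')$ have at least $\theta n/2$ common $\eta$-active constraints, then $|t-t'|\le5\cdot2^{-N}$.*

*Proof.* By Lemma 4.1(1), at most $G+2\le\theta n/4$ of the common constraints are not coded. Hence at least $\theta n/8$ of them are coded and have the same parity $\nu$. By Lemma 4.2, they belong to distinct nodes, both points have $\nu$-labels $\xi$ and $\xi'$, and

$$E(\xi)_{l(j)}=E(\xi')_{l(j)}$$

for at least $\theta n/8$ values of $j$. If $\xi\ne\xi'$, then Lemma 3.2 and (3.2) bound the number of these values by

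$$\frac{\theta\ell}8\Big(\frac D\ell+1\Big)<\frac{\theta n}8.$$

Thus $\xi=\xi'$, and (3.1) gives $|t-t'|\le3/(2L)+2\eta\le5\cdot2^{-N}$. □

It remains to exclude stationary points with few active constraints, since a method could use them to shed its working set gradually. This is the purpose of the next lemma, and it is the reason why all coded constraints contain the same function $r$.

**Lemma 4.4.** *Let $W$ be a set of $\eta$-active constraints at an $\eta$-feasible point. Suppose that $W$ contains no end constraint and at most $D$ coded constraints. Then there is a direction $(\dot y,\dot v)$ of norm at most $K^8$, with $\dot y_0=1$, along which every constraint in $W$ has zero derivative.*

*Proof.* Dots denote directional derivatives. We have $\dot y_k=\dot s_k+\nabla\phi_k^T\dot y$, where $\phi_k$ involves only earlier variables. We may therefore prescribe $\dot y_0$ and, for each $k\ge1$, one of $\dot s_k$ and $\dot y_k$. If the prescribed values have modulus at most one, then $\|\dot y\|_\infty\le6^G\le K$.

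Suppose first that $W$ has no coded constraint. Take $\dot v=0$ and $\dot y_0=1$. Prescribe $\dot s_k=0$ if the $k$th lower constraint is in $W$, and $\dot y_k=0$ otherwise. This suffices, because the $k$th lower and upper constraints are not both in $W$.

Now suppose that the set $P$ of coded constraints in $W$ is nonempty. By Lemma 4.2, $W$ contains no upper constraint. Let $A$ have the rows $\beta_iw_i^T$, $i\in P$. These belong to at most $D$ distinct nodes. By (3.3) and Lemma 4.2(2), $A$ has a right inverse $A^+$ with $\|A^+\|\le3K^3$.

Let $c_P$ be the vector of values of the constraints in $P$, so that $Av=r\mathbf 1-c_P$. The vector $\hat v:=(v+A^+c_P)/r$ satisfies $\|r\hat v-v\|\le K^{-6}$, and hence

$$A\hat v=\mathbf 1,\qquad\|\hat v\|\le3K^2,\qquad v^T\hat v\ge\big(\|v\|^2-2K^{-6}\big)/r. \tag{4.1}$$

Define the linear map

$$z(\dot y):=-A^+\big(\dot\beta_i\,w_i^Tv\big)_{i\in P}.$$

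Since $|\dot\beta_i|\le\|\dot y\|_\infty$, we have $\|z(\dot y)\|\le K^4\|\dot y\|_\infty$. For $\dot v=z(\dot y)+\alpha\hat v$, all constraints in $P$ have the same derivative, namely

$$\dot r-\alpha=K^6\dot\sigma-2K^{-3}v^T\dot v-\alpha. \tag{4.2}$$

Let $d^0$ be the direction $\dot y$ with $\dot y_0=1$ and all $\dot s_k=0$. We distinguish two cases.

*Case 1: the ball constraint is not in $W$.* Take $\dot y=d^0$ and

$$\alpha=-\frac{2K^{-3}v^Tz(d^0)}{1+2K^{-3}v^T\hat v}.$$

By (4.1) and $r\ge K^{-2}/2$, we have $v^T\hat v\ge-1$. Thus $\alpha$ is well defined and $|\alpha|\le K^5$. Expression (4.2) vanishes, as required.

*Case 2: the ball constraint is in $W$.* By Lemma 4.1(3), some $s_k$ exceeds $\eta$, so the $k$th lower constraint is not in $W$. Let $d^1$ be the direction $\dot y$ with $\dot y_0=0$, $\dot s_k=1$ and all other $\dot s_j=0$. Take

$$\dot y=d^0+\chi d^1,\qquad\alpha=K^6\chi.$$

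Then (4.2) and the derivative of the ball constraint both vanish if $v^T\dot v=0$, that is, if

$$v^Tz(d^0)+\chi\big(v^Tz(d^1)+K^6v^T\hat v\big)=0.$$

Here $\|v\|^2\ge1-\eta$ and $r\le2$, so (4.1) gives $v^T\hat v\ge1/3$. Also, $|v^Tz(d^0)|$ and $|v^Tz(d^1)|$ are at most $2K^5$. The coefficient of $\chi$ is therefore at least $K^6/4$. The solution satisfies $|\chi|\le8/K$ and $|\alpha|\le8K^5$.

In both cases $\|\dot y\|_\infty\le2K$ and $\|\dot v\|\le2K^5+24K^7$, so the norm of the direction is at most $K^8$. □

We now scale and perturb (3.4) to obtain a nondegenerate problem.

**Theorem 4.1.** *For every $\theta\in(0,1)$, there is $\gamma>0$ such that the following holds for all sufficiently large $n$, with $\zeta:=2^{-\gamma n}$. There is a convex problem (NLP) in $n$ variables, with an affine objective, at most $n/\gamma$ quadratic constraints and rational data of bit length $n^{\mathscr O(1)}$, having these properties.*

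*(1) The feasible region is compact and has a strictly feasible point. LICQ holds at every point of $\mathbb R^n$, and there are finitely many stationary points. The solution is unique, satisfies strict complementarity and the second-order sufficient conditions, and minimizes $p(\cdot\,;\mu)$ for every $\mu\in(0,1]$.*

*(2) On the feasible region, $-\zeta\le f\le1+\zeta$. For every $s\in[0,1]$, there is a stationary point $x$ with $|f(x)-s|\le\zeta$.*

*(3) Every local pair $(x,W)$ with $\zeta\le f(x)\le1-\zeta$ satisfies $|W|\ge(1-\theta/4)n$.*

*(4) If $(x,W)$ and $(x',W')$ are almost feasible and $|W\cap W'|\ge\theta n/2$, then $|f(x)-f(x')|\le\zeta$.*

*Proof.* Choose $\gamma$ so small that $m\le n/\gamma$ and $\zeta\ge2^{3-N}$ for all large $n$. Use the variables

$$x:=(t,\ K^{-9}y_1,\dots,K^{-9}y_G,\ K^{-9}v).$$

Let $\tilde c_1,\dots,\tilde c_m$ be the functions in (3.4), written in these variables and multiplied by $2/\eta$. Our problem is

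$$f(x):=1+g^Tx,\qquad c_i(x):=\tilde c_i(x)+b_i,$$

where $(b,g)$ will be chosen in the box

$$b\in[0,1]^m,\qquad g\in-e_1+[0,\eta/n]^n. \tag{4.3}$$

For any such choice, an almost feasible pair $(x,W)$ gives an $\eta$-feasible point of (3.4) at which all members of $W$ are $\eta$-active. At such a point $\|x\|\le2$, and so

$$|f(x)-(1-t)|\le2\eta. \tag{4.4}$$

Part (4) now follows from Lemma 4.3.

For (3), observe that $W$ contains no end constraint, by (4.4) and $\zeta>3\eta$. If $|W|\le D$, Lemma 4.4 gives a direction $d$ in the range of $Z$ with $\|d-e_1\|\le1/K$. Since also $\|g+e_1\|\le\eta$, we obtain

$$\|Z^Tg\|\ge|g^Td|/\|d\|>0.99\|g\|,$$

and the pair is not local. Hence $|W|\ge D+1=n-G\ge(1-\theta/4)n$.

The first assertion of (2) follows from (4.4). For the second, fix $t=1-s$, and choose $y_1,\dots,y_G$ successively so that all perturbed lower constraints are active. The upper constraints hold by (3.5). The set of $v$ that complete this $y$ to a feasible point is compact and contains $0$. Choose $v$ of maximal norm in it. By Lemma 4.1(3), $\|v\|\le1/2$.

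Suppose that at most $D-2$ coded constraints are active there. Take a unit vector $d$ orthogonal to $v$ and to their vectors $w_i$, and replace $v$ by $(1-\alpha^2)v+\alpha d$ for small $\alpha>0$. Then $\|v\|^2$ increases by an amount between $\alpha^2/2$ and $\alpha^2$. Each active coded constraint increases by at least

$$\alpha^2(\beta_iw_i^Tv-K^{-3})\ge\alpha^2(r-\eta-K^{-3})>0.$$

This contradicts maximality. Hence at least $G+D-1=n-2$ constraints are active.

Minimize $f$ over the feasible points at which these constraints remain active. A minimizer is a local minimizer on the manifold of its own active constraints. It is therefore stationary, once LICQ is established below. Lemma 4.3 and (4.4) show that its objective value is within $\zeta$ of $s$.

For (1), compactness and strict feasibility follow from Lemmas 4.1 and 3.4. The rest is a genericity argument in the manner of [21], with attention to bit length. For $S\subseteq\{1,\dots,m\}$, let

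$$\Psi_S(x,\lambda):=\Big(\tilde c_S(x),\ \sum_{i\in S}\lambda_i\nabla\tilde c_i(x)\Big).$$

Call $(b,g)$ *bad* if one of the following holds for some $S$:

- $-b_S$ is a critical value of $\tilde c_S$;
- $(-b_S,g)$ is a critical value of $\Psi_S$;
- $(-b_S,g)=\Psi_S(x,\lambda)$ for some $(x,\lambda)$ with a zero component of $\lambda$.

By Sard's theorem, each of these $3\cdot2^m$ conditions defines a null set. Each set is a projection of a set defined by $\mathscr O(n)$ polynomials of bounded degree in $\mathscr O(n)$ variables, since rank deficiency can be expressed by the existence of a unit null vector. By quantifier elimination [5], such a projection is described by sign conditions on polynomials whose number and degrees are at most $2^{n^{\mathscr O(1)}}$.

A null set described in this way lies in the zero set of the product of the nonzero polynomials in its description. Thus all bad points are zeros of one nonzero polynomial of degree $\Delta\le2^{n^{\mathscr O(1)}}$. This polynomial cannot vanish on a whole uniform grid in (4.3) with $\Delta+1$ points on each axis. We choose a grid point that is not bad. It has polynomial bit length.

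For this choice, LICQ holds everywhere. The solutions of $\Psi_S=(-b_S,g)$ form a discrete semialgebraic set, so there are finitely many stationary points. At a solution of (NLP), the multipliers $\lambda_i$ of the active constraints are positive. The projected Hessian of the Lagrangian is positive semidefinite by convexity, and it is nonsingular because the Jacobian of $\Psi_S$ is. Hence it is positive definite, and the solution is unique.

Finally, the point $\bar x$ of Lemma 3.4 has $c_i(\bar x)\ge2K^8$ for all $i$. The inequality $f^*\le f(\bar x)-\sum_i\lambda_ic_i(\bar x)$ gives $\sum_i\lambda_i<1$. For $\mu\le1$ and every $x$, it follows that

$$p(x;\mu)\ge\mu\Big(f(x)-\sum_i\lambda_ic_i(x)\Big)\ge\mu f^*,$$

with equality at the solution. □

We are ready to state the main result.

**Theorem 4.2.** *On the problem of Theorem 4.1, every $\theta$-run with*

$$\tfrac14\le f(x_0)\le\tfrac34,\qquad f(x_J)-f^*\le\tfrac12\big(f(x_0)-f^*\big)$$

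*has length $J\ge2^{\gamma n}/10$. Consequently, Algorithm 1, started at any local pair with objective value in $[1/4,3/4]$, takes at least $2^{\gamma n}/10-1$ dropping steps before it reaches an almost feasible pair with half the initial gap. Such starting pairs exist.*

*Proof.* Suppose that $J\zeta<1/10$. We show by induction that $|f(x_j)-f(x_0)|\le j\zeta$. If this holds for some $j<J$, then $\zeta\le f(x_j)\le1-\zeta$. Theorem 4.1(3) gives $|W_j|\ge3n/4$, and therefore

$$|W_j\cap W_{j+1}|\ge\lfloor3\theta n/4\rfloor\ge\theta n/2.$$

Theorem 4.1(4) completes the induction step.

Thus $f(x_0)-f(x_J)<1/10$. However, $f^*\le\zeta$ by Theorem 4.1(2), so halving the gap requires a decrease of at least $(1/4-\zeta)/2>1/10$. This is a contradiction.

An execution of Algorithm 1 with $J'$ dropping steps gives a $\theta$-run of length $J'+1$. Starting pairs are provided by Theorem 4.1(2) with $s=1/2$. □

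The bound holds for each individual run, so it covers randomized rules and rules with unlimited computing power. The problems themselves are tractable. Their feasible regions lie in a ball of radius $2$ and, by Lemma 3.4, contain a ball of radius $2^{-n^{\mathscr O(1)}}$. The ellipsoid method [12] therefore solves them to accuracy $\delta$ in time polynomial in $n$ and $\log(1/\delta)$.

## 5. UPPER BOUND

We now show that a bound like that of Theorem 4.2 requires linearly many nonlinear constraints. The proof adapts the halving argument of Kalai and Kleitman [14], in the monotone form of [13].

**Assumption 5.1.** Problem (NLP) is convex, its feasible region is compact, LICQ holds at every feasible point, and at most $\kappa$ of its $m$ constraints are not affine.

For an index set $S$, let $\Phi(S)$ be the minimum of $f$ over the feasible points at which all constraints in $S$ are active. A *move* from a stationary point $x$ chooses $i\in\mathrm{AC}(x)$ with $\lambda_i<0$ and goes to a point $x'$ attaining $\Phi(\mathrm{AC}(x)\setminus\{i\})$.

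**Lemma 5.1.** *Let Assumption 5.1 hold, and let $x$ be stationary.*

*(1) After a move, $x'$ is stationary and $f(x')=\Phi(\mathrm{AC}(x'))<f(x)$.*

*(2) If $X\subseteq\mathrm{AC}(x)$ consists of affine constraints and $f(x)>\Phi(X)$, then there is a move that drops an index outside $X$.*

*Proof.* (1) By LICQ, there is a feasible curve from $x$ along which $c_i$ increases at unit rate and the other active constraints remain zero. The initial derivative of $f$ along it is $\lambda_i<0$, so $f(x')<f(x)$. Since $\mathrm{AC}(x')\supseteq\mathrm{AC}(x)\setminus\{i\}$, the point $x'$ also attains $\Phi(\mathrm{AC}(x'))$. By LICQ, it is stationary.

(2) Otherwise, all multipliers outside $X$ are nonnegative. Then $x$ is a KKT point of the convex problem in which the constraints in $X$ are imposed as equations, and so $f(x)=\Phi(X)$. □

**Theorem 5.1.** *Under Assumption 5.1, from every stationary point there is a sequence of at most $2^{\kappa+1}(3m)^{1+\log_2m}$ moves that ends at a solution.*

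*Proof.* Let $x$ be stationary, and let $X\subseteq\mathrm{AC}(x)$ consist of affine constraints. Let $R_s(x,X)$ be the set of points reachable from $x$ by at most $s$ moves that drop no index of $X$. Let $\Lambda_s(x,X)$ be the set of affine constraints outside $X$ that are active at some point of $R_s(x,X)$. Define

$$H(0):=2^\kappa,\qquad H(l):=H(l-1)+2H(\lfloor l/2\rfloor)+1.$$

We claim that, if $|\Lambda_{H(l)}(x,X)|\le l$, then $R_{H(l)}(x,X)$ contains a point of value $\Phi(X)$. We use induction on $l$, and in each case suppose that there is no such point.

For $l=0$, Lemma 5.1 gives $2^\kappa$ successive moves. They produce distinct values $\Phi(X\cup S)$, where $S$ is a nonempty set of nonlinear constraints. There are fewer than $2^\kappa$ such sets, a contradiction.

For $l\ge1$, put $l':=\lfloor l/2\rfloor$ and $\Lambda':=\Lambda_{H(l')}(x,X)$. The claim for $l'$ gives $|\Lambda'|\ge l'+1$. Choose $i\in\Lambda'$ minimizing $\Phi(X\cup\{i\})$, and proceed as follows.

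1. Reach a point at which $i$ is active, in at most $H(l')$ moves.
2. Keeping $X\cup\{i\}$, reach the value $\Phi(X\cup\{i\})$ in at most $H(l-1)$ moves. The claim for $l-1$ applies because all other affine constraints that can be met lie in $\Lambda_{H(l)}(x,X)\setminus\{i\}$.
3. Make one more move keeping $X$. The objective is now below $\Phi(X\cup\{j\})$ for every $j\in\Lambda'$, so no member of $\Lambda'$ can become active again while $X$ is kept.
4. In the next $H(l')$ moves, at most $l-l'-1\le l'$ affine constraints outside $X$ can be met. By the claim for $l'$, the value $\Phi(X)$ is reached.

The total is at most $H(l)$ moves, a contradiction. This proves the claim.

Apply it with $X=\emptyset$ and $l=m$. The increasing function $U:=H+1/2$ satisfies $U(l)=U(l-1)+2U(\lfloor l/2\rfloor)$, and hence $U(l)\le3l\,U(\lfloor l/2\rfloor)$. Iterating this at most $1+\log_2m$ times gives the stated bound. □

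Theorem 5.1 asserts only that a path exists, since a move may require a nonconvex minimization. In particular, runs that solve the problems of Theorem 4.1 do exist. Combining the two bounds gives the following.

**Corollary 5.1.** *Let $\mathscr D(m,\kappa)$ be the worst-case length of a shortest sequence of moves to a solution, taken over all problems satisfying Assumption 5.1 with at most $m$ constraints and over all stationary starting points. There is $\gamma'>0$ such that, for all sufficiently large $\kappa\le m$,*

$$2^{\gamma'\kappa}\le\mathscr D(m,\kappa)\le2^{\kappa+1}(3m)^{1+\log_2m}.$$

*In particular, $\mathscr D(m,\kappa)=2^{\Theta(\kappa)}$ when $\kappa\ge(\log_2m)^2$.*

*Proof.* A sequence of moves, with $W_j=\mathrm{AC}(x_j)$, is a $\frac12$-run. Apply Theorem 4.2 with $\theta=1/2$ and $n=\lfloor\gamma\kappa\rfloor$. The resulting problem has at most $\kappa$ constraints and satisfies Assumption 5.1. The upper bound is Theorem 5.1. □

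## 6. CONCLUDING REMARKS

We constructed convex, nondegenerate, quadratically constrained problems on which every dropping rule that keeps a fixed fraction of the working set needs exponentially many steps. This holds from every local pair in the middle half of the objective range, and already for halving the gap. The obstruction lies in the location of the stationary points, so it cannot be removed by better Hessian updates, line searches or trust regions. For convex problems with a compact feasible region and LICQ, the exponent for the best sequence of moves is proportional to the number of nonlinear constraints, up to an additive term $\mathscr O(\log^2m)$.

The result has three limitations. It does not apply to methods that can replace the whole working set between local iterations, as methods based on inequality constrained subproblems can. It says nothing about a cold start that avoids all local pairs in the stated range. Finally, as in the Klee–Minty examples, the coefficients span exponentially many scales, although their bit length is polynomial. We do not know whether a comparable bound survives random perturbations of inverse polynomial relative size.

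## REFERENCES

[1] H. Ahmadzadeh, N. Mahdavi-Amiri, Convergence analysis and competitive numerical results of a trust region-line search projected exact penalty algorithm, J. Nonlinear Var. Anal. 10 (2026), 435–470.

[2] N. Alon, J. Bruck, J. Naor, M. Naor, R.M. Roth, Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs, IEEE Trans. Inform. Theory 38 (1992), 509–516.

[3] N. Amenta, G.M. Ziegler, Deformed products and maximal shadows of polytopes, Contemp. Math. 223 (1999), 57–90.

[4] E. Bach, Y. Disser, S. Huiberts, N. Mosis, An unconditional lower bound for the active-set method in almost-linear programming, arXiv:2507.16648. Preliminary version in Proc. SODA 2026.

[5] S. Basu, R. Pollack, M.-F. Roy, On the combinatorial and algebraic complexity of quantifier elimination, J. ACM 43 (1996), 1002–1045.

[6] T.F. Coleman, A.R. Conn, Nonlinear programming via an exact penalty function: Asymptotic analysis, Math. Program. 24 (1982), 123–136.

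[7] T.F. Coleman, A.R. Conn, Nonlinear programming via an exact penalty function: Global analysis, Math. Program. 24 (1982), 137–161.

[8] J.A. De Loera, J. Haddock, L. Rademacher, The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, SIAM J. Comput. 49 (2020), 138–169.

[9] Y. Disser, N. Mosis, An unconditional lower bound for the active-set method on the hypercube, Proc. IPCO 2025, arXiv:2502.18019.

[10] Y. Disser, N. Mosis, Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680, 2026.

[11] F. Eisenbrand, N. Hähnle, A. Razborov, T. Rothvoß, Diameter of polyhedra: Limits of abstraction, Math. Oper. Res. 35 (2010), 786–794.

[12] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[13] G. Kalai, Upper bounds for the diameter and height of graphs of convex polyhedra, Discrete Comput. Geom. 8 (1992), 363–372.

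[14] G. Kalai, D.J. Kleitman, A quasi-polynomial bound for the diameter of graphs of polyhedra, Bull. Amer. Math. Soc. 26 (1992), 315–316.

[15] A.Yu. Kitaev, A.H. Shen, M.N. Vyalyi, Classical and Quantum Computation, American Mathematical Society, Providence, 2002.

[16] V. Klee, G.J. Minty, How good is the simplex algorithm? In: O. Shisha (ed.), Inequalities III, pp. 159–175, Academic Press, New York, 1972.

[17] N. Mahdavi-Amiri, R.H. Bartels, Constrained nonlinear least squares: An exact penalty approach with projected structured quasi-Newton updates, ACM Trans. Math. Softw. 15 (1989), 220–242.

[18] J.B. Rosen, The gradient projection method for nonlinear programming. Part II. Nonlinear constraints, J. Soc. Indust. Appl. Math. 9 (1961), 514–532.

[19] F. Santos, Recent progress on the combinatorial diameter of polytopes and simplicial complexes, TOP 21 (2013), 426–460.

[20] D.A. Spielman, Linear-time encodable and decodable error-correcting codes, IEEE Trans. Inform. Theory 42 (1996), 1723–1731.

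[21] J.E. Spingarn, R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979), 425–430.

[22] L.G. Valiant, Short monotone formulae for the majority function, J. Algorithms 5 (1984), 363–366.
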